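\documentclass[a4paper]{article}

\title{Sharp bounds for the objective values of an iterative algorithm for quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{obs}{Remark}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}

\usepackage{hyperref}

\begin{document}

\maketitle

\begin{abstract}
Firmino computed rates of asymptotic regularity for Xu's iteration for quadratic optimization. We determine how far such rates can be accompanied by rates for the objective values, when the parameter sequence is fixed in advance but otherwise arbitrary. If the worst-case fixed point residual is $O(n^{-\beta})$ with $2/3<\beta\le1$, then the worst-case excess of the objective over its optimal value is at least of order $n^{2\beta-2}$ for infinitely many $n$, already for one mapping in the plane. Hence a linear rate of asymptotic regularity excludes every uniform rate for the objective. The best uniform rate for both quantities has order $k^{3/2}$. Our upper bounds, which for $l$ mappings concern the best of $l$ consecutive iterates, match the lower bounds including the constants for Halpern's iteration and $2/3\le\beta<1$. We also replace Firmino's quadratic rate of asymptotic regularity by a linear one.
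\end{abstract}

\section{Introduction}

Let $T_0,\ldots,T_{l-1}$ be nonexpansive mappings on a real Hilbert space $H$, whose set $F$ of common fixed points is nonempty. Given $u\in H$ and a strongly positive self-adjoint bounded linear operator $A$, consider the problem
\[
\mathrm{(P)}\qquad \min_{x\in F}q(x),\qquad q(x):=\frac12\langle Ax,x\rangle-\langle x,u\rangle,
\]
and denote its solution by $x^*$. Put $T_n:=T_{n\bmod l}$ and $\tilde T_n:=T_{n+l}\cdots T_{n+1}$. For $x_0\in H$ and $(\alpha_n)\subset(0,1]$, Xu's iteration is
\begin{equation}\label{iter}
x_{n+1}=(I-\alpha_{n+1}A)T_{n+1}x_n+\alpha_{n+1}u.
\end{equation}

\begin{teor}[Xu \cite{Xu03}]\label{xu}
Suppose that $\alpha_n\to0$, that $\sum_n\alpha_n=\infty$, and that $\alpha_n/\alpha_{n+l}\to1$ or $\sum_n|\alpha_n-\alpha_{n+l}|<\infty$. If $\Fix(\tilde T_n)=F$ for all $n$, then $x_n\to x^*$ in norm.
\end{teor}

Firmino \cite{Fir} analysed this theorem by the methods of proof mining. He obtained rates of metastability, and rates of convergence for the residuals $\|x_n-\tilde T_nx_n\|$. The latter are quadratic for a particular sequence $(\alpha_n)$ of order $1/n$.

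These rates of convergence concern the constraint in (P). To solve (P) approximately one also needs to know from which index on
\begin{equation}\label{goal}
q(x_n)\le q(x^*)+\frac1{k+1}.
\end{equation}
There is in general no computable rate for $x_n\to x^*$ (see \cite{AGT,Neu}). This does not rule out a rate for \eqref{goal}, because $x_n$ lies outside $F$ and $q(x_n)$ may approach $q(x^*)$ from below.

We show that, in the worst case, the two kinds of rate compete, and we find the exact trade-off. For $2/3<\beta\le1$, any sequence $(\alpha_n)$ that guarantees residuals $O(n^{-\beta})$ allows the objective to exceed its optimal value by a multiple of $n^{2\beta-2}$ for infinitely many $n$. The examples have $l=1$, $A=I$ and $H=\R^2$, with a mapping that depends on $n$. No monotonicity or regularity of $(\alpha_n)$ is assumed. In particular, there is no uniform rate for \eqref{goal} with the parameters of \cite{Fir}, although their rate of asymptotic regularity turns out to be linear.

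Parameters of order $n^{-2/3}$ give a rate of order $k^{3/2}$ for the residual and the objective together, where for $l\ge2$ the objective is evaluated at the best of $l$ consecutive iterates. No sequence has a uniform rate of smaller order. For Halpern's iteration we also find the optimal constants.

\section{Preliminaries and first results}

Fix $0<\gamma\le1\le b$ such that $\gamma\|x\|^2\le\langle Ax,x\rangle\le b\|x\|^2$ for all $x$, and put $\kappa:=b/\gamma$. As $A$ is self-adjoint,
\begin{equation}\label{contr}
\|I-\alpha A\|\le1-\alpha\gamma\qquad(0\le\alpha\le1/b).
\end{equation}
We write $r_+:=\max\{r,0\}$.

\subsection{Quantitative definitions}

The \emph{objective gap} is
\[
E_n:=\min_{0\le j<l}q(x_{n+j})-q(x^*).
\]
For $l=1$ it is $q(x_n)-q(x^*)$.

\begin{dfn}
A function $\Phi:\N\to\N$ is a \emph{rate of $(\tilde T_n)$-asymptotic regularity} if $\|x_n-\tilde T_nx_n\|\le1/(k+1)$ whenever $n\ge\Phi(k)$. It is a \emph{rate of optimality} if $E_n\le1/(k+1)$ whenever $n\ge\Phi(k)$. It is a \emph{joint rate} if it is both.
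\end{dfn}

By the \emph{Halpern case} we mean $l=1$, $A=I$, $\gamma=b=1$ and $x_0=u$. With $T:=T_0$, we then have
\[
x_{n+1}=(1-\alpha_{n+1})Tx_n+\alpha_{n+1}u,\qquad 2E_n=\|x_n-u\|^2-\|x^*-u\|^2.
\]
To a sequence $(\alpha_n)$ we attach its worst-case residual and its worst-case excess,
\begin{equation}\label{worst}
\rho_n:=\sup\frac{\|x_n-Tx_n\|}{\|x^*-u\|},\qquad
e_n:=\sup\left(\frac{\|x_n-u\|^2}{\|x^*-u\|^2}-1\right)_+.
\end{equation}
The suprema run over all instances of the Halpern case with $u\notin F$. Both ratios are invariant under translations and dilations, so one may normalize $u=0$ and $\|x^*\|=1$. A constant mapping $T$ shows that
\begin{equation}\label{rho-alpha}
\rho_n\ge\alpha_n\qquad(n\ge1).
\end{equation}

\subsection{Xu's iteration}

Put
\[
a_n:=\gamma\alpha_n,\qquad g_n:=\frac{AT_nx_{n-1}-u}{\gamma},\qquad D_n:=\|x_{n+l}-x_n\|,
\]
so that $x_n=T_nx_{n-1}-a_ng_n$. In this subsection $\alpha_n\le1/b$ for all $n$, that is, $\kappa a_n\le1$. The first lemma collects standard estimates, essentially those of \cite{Xu03,Fir}.

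\begin{lemma}\label{basic}
Let $p\in F$ and $K\ge\max\{\|x_0-p\|,\|u-Ap\|/\gamma\}$. Then $\|x_n-p\|\le K$ for all $n$, and for $n\ge1$:
\begin{gather}
\Big|\|g_n\|-\frac{\|u-Ap\|}{\gamma}\Big|\le\kappa\|x_{n-1}-p\|,\qquad\|g_n\|\le(1+\kappa)K,\label{g-bound}\\
D_n\le(1-a_n)D_{n-1}+|a_n-a_{n+l}|\,\|g_{n+l}\|,\label{D-rec}\\
\|x_n-\tilde T_nx_n\|\le D_n+\sum_{i=n+1}^{n+l}a_i\|g_i\|.\label{res}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{contr}, $\|x_n-p\|\le(1-a_n)\|x_{n-1}-p\|+a_nK$, and the first claim follows by induction. We get \eqref{g-bound} from $\|T_nx_{n-1}-p\|\le\|x_{n-1}-p\|$, and \eqref{D-rec} from
\[
x_{n+l}-x_n=(I-\alpha_nA)(T_nx_{n+l-1}-T_nx_{n-1})+(a_n-a_{n+l})g_{n+l}.
\]
Finally, nonexpansiveness gives $\|x_{n+l}-\tilde T_nx_n\|\le\sum_{i=n+1}^{n+l}\|x_i-T_ix_{i-1}\|$, which implies \eqref{res}.
\end{proof}

The next lemma bounds the objective gap by the square of the displacement.

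\begin{lemma}\label{gap}
Let $r_i:=\|x_i-x^*\|$ and
\[
\Delta_i:=\frac2\gamma\big(q(x_i)-q(x^*)\big)+a_i(1-\kappa a_i)\|g_i\|^2.
\]
Then, for $i\ge1$ and $n\ge0$:
\begin{gather}
r_i^2\le(1-a_i)r_{i-1}^2-a_i\Delta_i,\label{one-step}\\
\min_{n<i\le n+l}\Delta_i\le\left(\frac{D_n}{a_{n+1}+\cdots+a_{n+l}}\right)^2.\label{min-gap}
\end{gather}
\end{lemma}

\begin{proof}
Let $y:=T_ix_{i-1}$. The gradient of $q/\gamma$ at $y$ is $g_i$, and its Hessian lies between $I$ and $\kappa I$. Therefore
\begin{align*}
\tfrac2\gamma\big(q(x_i)-q(y)\big)&\le(\kappa a_i^2-2a_i)\|g_i\|^2,\\
\tfrac2\gamma\big(q(y)-q(x^*)\big)&\le2\langle g_i,y-x^*\rangle-\|y-x^*\|^2.
\end{align*}
Add these inequalities and multiply by $a_i$. Since
\[
2a_i\langle g_i,y-x^*\rangle=\|y-x^*\|^2-r_i^2+a_i^2\|g_i\|^2
\]
and $\|y-x^*\|\le r_{i-1}$, we obtain \eqref{one-step}.

Let $m$ be the minimum in \eqref{min-gap}; we may assume $m>0$. For $n<i\le n+l$, \eqref{one-step} gives
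\[
r_i^2+m\le(1-a_i)(r_{i-1}^2+m)\le\exp(-a_i)(r_{i-1}^2+m).
\]
The function $r\mapsto\ln(r^2+m)$ is $m^{-1/2}$-Lipschitz, so
\[
a_{n+1}+\cdots+a_{n+l}\le\ln(r_n^2+m)-\ln(r_{n+l}^2+m)\le D_n/\sqrt m.\qedhere
\]
\end{proof}

\section{Connection with earlier results}

The residual on its own is well understood. In the Halpern case, Lieder \cite{Lie} proved the tight bound $\rho_n\le2/(n+1)$ for $\alpha_n=1/(n+1)$, and He and Dong \cite{HeDong} extended it to $x_0\ne u$. Sabach and Shtern \cite{SabSht} obtained residuals $O(1/n)$ for the viscosity iteration, and their lemma is the usual source of linear rates in proof mining (see, for example, \cite{DumLeu}). It needs parameters asymptotically at least twice as large as those of \cite{Fir}, so it does not give Theorem \ref{harmonic}(i) below.

The objective value has been studied in simple bilevel optimization, where $F$ is the set of minimizers of an inner objective. For the method BiG-SAM, a rate is proved in \cite{SabSht} for the inner objective only. Theorem \ref{prox} shows that its iterates have no uniform rate for the outer one. Merchav and Sabach \cite{MerSab} obtain outer rates for a related method with parameters of order $n^{-\beta}$, at the best iterate of a long window. Zhang, Chen, Xu and Zhang \cite{ZCXZ} show that zero-respecting first-order methods cannot guarantee two-sided accuracy of the outer value, and they reach one-sided accuracy with a different algorithm. Our lower bounds concern this weaker, one-sided requirement, for the iteration \eqref{iter} itself. We know of no earlier lower bound for it.

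The quantity $1/a_{n+1}-1/a_n$ governs our estimates. Its convergence to zero is the condition of Lions \cite{Lio}. The classical comparison with the implicit iteration bounds the gap by a multiple of this quantity, which for $\alpha_n=(n+1)^{-\beta}$ leads at best to a joint rate of order $k^2$. We show that the gap is governed by its square.

\section{Main results}

For $c>0$ define
\[
\Lambda(\beta,c):=\begin{cases}
\left(\dfrac4{9c^2}-c\right)_+&\text{if }\beta=2/3,\\[3mm]
\beta^2/c^2&\text{if }2/3<\beta<1,\\[1mm]
\dfrac1{2(c+28)^2}&\text{if }\beta=1.
\end{cases}
\]

\begin{teor}\label{lower}
Let $(\alpha_n)\subset(0,1]$ be any sequence, let $2/3\le\beta\le1$ and $c>0$. Assume that $\limsup_nn^\beta\rho_n\le c$, or only that $\limsup_nn^\beta\alpha_n\le c$. Then
\[
\limsup_nn^{2-2\beta}e_n\ge\Lambda(\beta,c).
\]
This remains true if the suprema in \eqref{worst} are restricted to $H=\R^2$.
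\end{teor}

In particular, if $\rho_n=O(1/n)$ or $\alpha_n=O(1/n)$, then $e_n$ does not tend to zero. In that case no function is a rate of optimality for all instances with $u=0$ and $\|x^*\|=1$.

The matching upper bound holds for all $l$ and $A$. It needs no hypothesis on $\Fix(\tilde T_n)$.

\begin{teor}\label{upper}
Let $2/3\le\beta<1$, $c>0$ and $\alpha_n=c/(\gamma(n+J)^\beta)$, where $J\ge1$ is such that $\alpha_0\le1/b$. Put $G:=\|u-Ax^*\|/\gamma$ and let $K>0$ satisfy $K\ge\max\{G,\|x_0-x^*\|\}$. Then, for $n\ge1$ and $t:=n+J$,
\[
D_n\le\frac{CK}t,\qquad
E_n\le\frac\gamma2\left(G^2\Big(\frac{\beta^2}{c^2}t^{2\beta-2}-ct^{-\beta}\Big)+CK^2t^{3\beta-3}\right)_+,
\]
where $C$ depends only on $\beta,c,J,\kappa,l$.
\end{teor}

Thus, in the Halpern case, power sequences are exactly optimal among all sequences.

\begin{cor}\label{exact}
In the Halpern case the following hold.
\begin{enumerate}[(i)]
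\item If $2/3\le\beta<1$ and $\alpha_n=c(n+J)^{-\beta}\le1$ with $J\ge1$, then $n^\beta\rho_n\to c$ and $\limsup_nn^{2-2\beta}e_n=\Lambda(\beta,c)$.
\item The least value of $\limsup_nn^{2/3}\max\{\rho_n,e_n\}$ over all $(\alpha_n)\subset(0,1]$ is $(2/9)^{1/3}$. Consequently, no joint rate that is valid for all instances with $u=0$ and $\|x^*\|=1$ is $o(k^{3/2})$.
\item If $e_n=0$ for all large $n$, then $\limsup_nn^{2/3}\rho_n\ge(4/9)^{1/3}$. This constant is best possible.
\end{enumerate}
\end{cor}

Here is an explicit joint rate of the optimal order, for all $l$ and $A$.

\begin{teor}\label{explicit}
Let $J\ge\max\{27,\kappa^{3/2}\}$ and $\alpha_n=1/(\gamma(n+J)^{2/3})$. Let $p\in F$, $K\ge\max\{1,\|x_0-p\|,\|u-Ap\|/\gamma\}$ and $M:=K\max\{2J,l(1+\kappa)\}$. Then, for $n\ge1$,
\[
\|x_n-\tilde T_nx_n\|\le\frac{2M}{(n+J)^{2/3}},\qquad E_n\le\frac{\gamma M^2}{(n+J)^{2/3}}.
\]
Hence $\Phi(k):=\lceil3M^3(k+1)^{3/2}\rceil$ is a joint rate.
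\end{teor}

\begin{obs}
It matters that one sequence has to serve for all $k$. If a large final index $N$ is known in advance and $a_n=2\ln N/N$ for all $n$, then Lemmas \ref{basic} and \ref{gap} give $\|x_N-\tilde T_Nx_N\|=O(\ln N/N)$ and $(E_N)_+=O(N^{-2})$. Our lower bounds do not apply to parameters chosen adaptively from the orbit either.
\end{obs}

The exponents do not improve for proximal mappings.

\begin{teor}\label{prox}
Restrict the suprema in \eqref{worst} to mappings $T=\prox_\phi$, where $\phi$ is a proper lower semicontinuous convex function on $\R^2$. Then, for every $(\alpha_n)\subset(0,1]$:
\begin{enumerate}[(i)]
\item if $2/3<\beta\le1$ and $\alpha_n=O(n^{-\beta})$, then $\limsup_nn^{2-2\beta}e_n>0$;
\item $\limsup_nn^{2/3}\max\{\rho_n,e_n\}>0$.
\end{enumerate}
\end{teor}

Recall that $\prox_\phi=I-\nabla f$, where the Moreau envelope $f$ of $\phi$ is convex with a $1$-Lipschitz gradient. BiG-SAM with inner objective $f$, outer objective $\frac12\|x\|^2$, unit step sizes and starting point $0$ is the Halpern case with $u=0$. So (i) applies to BiG-SAM with the parameters of order $1/n$ used in \cite{SabSht}.

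Finally, we return to the sequence for which \cite{Fir} gives quadratic rates.

\begin{teor}\label{harmonic}
Let $J:=\lceil1/\gamma\rceil$ and $\alpha_n=1/(\gamma(n+J))$. Let $p\in F$, and let $Q\in\N$ satisfy $\alpha_{Q+1}\le1/b$.
\begin{enumerate}[(i)]
\item For $n\ge Q$ we have $\|x_n-\tilde T_nx_n\|\le\Gamma/(n+J)$, where
\[
\Gamma:=2(Q+J)\|x_Q-p\|+l(1+\sqrt\kappa)\frac{\|u-Ap\|}\gamma.
\]
\item Let $\gamma=1$, let $b\ge2$ and $l\ge1$ be integers, and let $Q=b-2$. There is an instance in $\R^3$ with $\|x_Q-p\|=\|u-Ap\|=1$ and $\limsup_nn\|x_n-\tilde T_nx_n\|\ge\Gamma/3$.
\item In the Halpern case there are a computable linear isometry $T$ of $\ell^2$ and a computable $u$ for which $(x_n)$ has no computable rate of optimality.
\end{enumerate}
\end{teor}

\section{Proofs of our main results}

\subsection{The orbit of a translation}

Up to the end of Subsection \ref{sec-prox} we work in the Halpern case with $H=\R^2$ and $u=x_0=0$. Thus $x_{i+1}=(1-\alpha_{i+1})Tx_i$, and we call $(x_i)$ the \emph{orbit} of $T$. Coordinates are written $x=(x',x'')$. The orbit of the translation by $(1,0)$ is $(s_i,0)$, where
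\[
s_0=0,\qquad s_{i+1}=(1-\alpha_{i+1})(s_i+1).
\]
Clearly $0\le s_i\le i$.

The idea of the lower bound is as follows. Small parameters force $s_i$ to grow, say with speed $\lambda$. We alter the translation so that this motion is quickly turned sideways, which tilts $Tx_i-x_i$ against $x_i$ by an angle of about $\lambda$. We then put a wall of fixed points just ahead of the orbit, orthogonal to $Tx_i-x_i$. The point of the wall nearest to the origin has norm about $(\|x_i\|+\frac12)\cos\lambda$.

The next lemma provides the only information on $(\alpha_n)$ that is needed.

\begin{lemma}\label{record}
Let $0<\beta\le1$, $c>0$ and $\limsup_nn^\beta\alpha_n\le c$. Let $0<\theta<1/c$ if $\beta<1$, and $0<\theta<1/(c+1)$ if $\beta=1$. There are infinitely many $N$ such that
\[
s_N\ge\theta N^\beta\qquad\text{and}\qquad s_i\le s_N-\theta\beta N^{\beta-1}(N-i)\quad(0\le i\le N).
\]
\end{lemma}

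\begin{proof}
Suppose that $s_i-\theta i^\beta$ is bounded above. As $s_{i+1}-s_i=1-\alpha_{i+1}(s_i+1)$, we get $\liminf_i s_i/i\ge1-c\theta$. This number is positive, and it exceeds $\theta$ if $\beta=1$. In both cases we have a contradiction.

Hence there are infinitely many $N$ with $s_i-\theta i^\beta\le s_N-\theta N^\beta$ for all $i\le N$. The case $i=0$ is the first claim. The second follows from $N^\beta-i^\beta\ge\beta N^{\beta-1}(N-i)$.
\end{proof}

We call $(N,\lambda)$ \emph{admissible} if
\begin{equation}\label{adm}
0<\lambda\le\frac1{10},\qquad\lambda s_N\ge1,\qquad s_i\le s_N-\lambda(N-i)\quad(0\le i\le N).
\end{equation}
In this case $10\le s_N\le N$.

\subsection{The main construction}

\begin{prop}\label{construction}
If $(N,\lambda)$ is admissible, there are $n\in[(1-4\lambda)N,N]$ and a nonexpansive $T:\R^2\to\R^2$ with $0\notin\Fix(T)\ne\emptyset$ such that
\[
\frac{\|x_n\|^2}{\|x^*\|^2}-1\ge\lambda^2(1-14\lambda)-\frac{1+3\lambda}{s_N}.
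\]
\end{prop}

\begin{proof}
Write $s:=s_N$ and put
\begin{gather*}
h:=\lceil3\lambda s\rceil,\qquad N_0:=N-h,\qquad L:=s+\tfrac12-\lambda h,\\
\varphi:=\frac\pi{2h+1},\qquad\omega:=2\sin\frac\varphi2.
\end{gather*}
Then
\begin{equation}\label{sizes}
3\le3\lambda s\le h\le4\lambda s,\qquad\omega h\le\frac\pi2,\qquad(1-4\lambda^2)s\le L\le1.05\,s.
\end{equation}
In particular $N_0\ge(1-4\lambda)N$ and $\omega<1/(\lambda s)\le1$.

\medskip
\noindent\textbf{Step 1: a family of nonexpansive mappings.} Let
\[
V(m):=\big(1-\omega m'',\ \omega(m'-L)\big).
\]
The linear part of $V$ is skew-symmetric. So, for a nonempty closed convex $\Omega\subseteq\R^2$ with normal cone operator $\cN_\Omega$, the operator $\frac12(\cN_\Omega-V)$ is maximally monotone. By Minty's theorem (see \cite{BauCom}), for each $x$ there is a unique $m=\cJ_\Omega x\in\Omega$ with
\begin{equation}\label{resolvent}
x-m+\tfrac12V(m)\in\cN_\Omega(m),
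\end{equation}
and $R_\Omega:=2\cJ_\Omega-I$ is nonexpansive. A point $p\in\Omega$ is fixed by $R_\Omega$ if and only if $V(p)\in\cN_\Omega(p)$.

Let $\Omega_0:=\{m:m''\ge0\}$ and let $(x_i)$ be the orbit of $R_{\Omega_0}$. Write $m_i:=\cJ_{\Omega_0}x_i=(L+\xi_i,\zeta_i)$. Then \eqref{resolvent} says that
\begin{equation}\label{coords}
x_i'=L+\xi_i-\tfrac12(1-\omega\zeta_i),\qquad\zeta_i=\big(x_i''+\tfrac12\omega\xi_i\big)_+,
\end{equation}
and therefore
\[
R_{\Omega_0}x_i=\big(x_i'+1-\omega\zeta_i,\ \max\{x_i''+\omega\xi_i,-x_i''\}\big).
\]
Put $X_i:=s_i-x_i'$. We have $X_0=0$ and $X_{i+1}=(1-\alpha_{i+1})(X_i+\omega\zeta_i)$. Thus
\begin{equation}\label{dyn}
0\le X_{i+1}\le X_i+\omega\zeta_i,\qquad|x_{i+1}''|\le|x_i''|+\omega(\xi_i)_+.
\end{equation}
By \eqref{adm} and \eqref{coords},
\begin{equation}\label{envelope}
\xi_i\le\lambda(i-N_0)-X_i-\tfrac12\omega\zeta_i\quad(i\le N),\qquad\text{with equality for }i=N.
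\end{equation}
For $i\le N_0$ it follows that $\xi_i\le0$, and then that $x_i''=\zeta_i=X_i=0$.

\medskip
\noindent\textbf{Step 2: the turn.} For $0\le t\le h$ let $P_t:=\lambda t-X_{N_0+t}$, so that $\xi_{N_0+t}\le P_t\le\lambda t$. By \eqref{coords}, \eqref{dyn} and \eqref{sizes},
\begin{equation}\label{zeta}
\omega\zeta_{N_0+t}\le\omega^2\sum_{j<t}(P_j)_++\frac{\omega^2}2(P_t)_+\le\frac{\lambda\omega^2t^2}2\le\frac54\lambda.
\end{equation}
Summing, we get $X_{N_0+t}\le\lambda\omega^2t^3/6\le\lambda t$, so $P_t\ge0$. Let $v_t:=\lambda-\omega^2\sum_{j<t}P_j$. By \eqref{dyn} and \eqref{zeta}, for $t<h$,
\[
P_{t+1}\ge P_t+v_{t+1},\qquad v_{t+1}=v_t-\omega^2P_t.
\]
Define $W_t:=\omega P_t\sin(t\varphi)+v_t\cos((t+\frac12)\varphi)$. By the choice of $\omega$,
\begin{align*}
\omega\sin((t+1)\varphi)+\cos((t+\tfrac32)\varphi)&=\cos((t+\tfrac12)\varphi),\\
\sin((t+1)\varphi)-\omega\cos((t+\tfrac12)\varphi)&=\sin(t\varphi).
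\end{align*}
Since $\sin((t+1)\varphi)\ge0$ for $t<h$, we obtain
\[
W_{t+1}\ge\omega P_t\sin((t+1)\varphi)+v_{t+1}\cos((t+\tfrac12)\varphi)=W_t.
\]
Now $W_0=\lambda\cos(\varphi/2)$, and $W_h=\omega P_h\cos(\varphi/2)$ because $(h+\frac12)\varphi=\pi/2$. Hence $\omega P_h\ge\lambda$. The equality in \eqref{envelope}, together with \eqref{zeta}, gives
\begin{equation}\label{turn}
\omega\xi_N\ge\lambda(1-\omega)>0.
\end{equation}

\medskip
\noindent\textbf{Step 3: the wall.} By \eqref{zeta}, $7/8\le1-\omega\zeta_i\le1$ for $i\le N$. Let
\[
\mu:=\max_{i\le N}\frac{\xi_i}{1-\omega\zeta_i},
\]
and let $n$ be an index at which the maximum is attained. By \eqref{turn} and \eqref{envelope}, we have $N_0<n\le N$ and
\begin{equation}\label{mu}
\omega\mu\ge\lambda(1-\omega),\qquad\mu\le\tfrac87\lambda h.
\end{equation}
Define
\[
\Omega:=\{m\in\Omega_0:m'+\omega\mu m''\le L+\mu\},\qquad T:=R_\Omega.
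\]
For $i\le N$ we have $m_i\in\Omega$ by the choice of $\mu$, and $\cN_{\Omega_0}(m_i)\subseteq\cN_\Omega(m_i)$. So $\cJ_\Omega x_i=m_i$, and the orbit of $T$ begins with $x_0,\ldots,x_N$.

Consider the point
\[
p:=\frac{L+\mu}{1+\omega^2\mu^2}\,(1,\omega\mu),\qquad\text{for which}\qquad
V(p)=\frac{1-\omega^2\mu L}{1+\omega^2\mu^2}\,(1,\omega\mu).
\]
It lies in $\Omega_0$ and satisfies the new constraint with equality. By \eqref{sizes} and \eqref{mu},
\[
\omega^2\mu L\le\frac{\pi^2}4\cdot\frac87\cdot1.05\cdot\frac{\lambda s}h\le\frac{3\lambda s}h\le1.
\]
Thus $V(p)\in\cN_\Omega(p)$, that is, $Tp=p$. Consequently
\[
\|x^*\|^2\le\|p\|^2=\frac{(L+\mu)^2}{1+\omega^2\mu^2}.
\]

\medskip
\noindent\textbf{Step 4: the excess.} Let $\varepsilon:=(1+2\mu\omega\zeta_n)/L$. By \eqref{sizes}, \eqref{zeta} and \eqref{mu},
\[
\varepsilon\le\frac{1/s+12\lambda^3}{1-4\lambda^2}<1.
\]
As $\xi_n=\mu(1-\omega\zeta_n)$, \eqref{coords} yields
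\[
x_n'\ge L+\mu-\mu\omega\zeta_n-\tfrac12\ge(L+\mu)(1-\varepsilon/2)>0.
\]
In particular $0\notin\Fix(T)$, for otherwise the orbit would be zero. We conclude that
\[
\frac{\|x_n\|^2}{\|x^*\|^2}\ge(1+\omega^2\mu^2)(1-\varepsilon)\ge1+\lambda^2(1-\omega)^2-(1+\lambda^2)\varepsilon.
\]
Here $\lambda^2(1-\omega)^2\ge\lambda^2-2\lambda/s$. Moreover $(1+\lambda^2)/(1-4\lambda^2)\le1+\lambda$, so $(1+\lambda^2)\varepsilon\le(1+\lambda)/s+14\lambda^3$. This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By \eqref{rho-alpha}, either hypothesis gives $\limsup_nn^\beta\alpha_n\le c$. Let $N$ run through the indices of Lemma \ref{record} and put $\lambda:=\theta\beta N^{\beta-1}$. Then $\lambda s_N\ge\theta^2\beta N^{2\beta-1}\to\infty$.

If $\beta<1$, then $\lambda\to0$, so $(N,\lambda)$ is admissible for large $N$. Proposition \ref{construction} gives indices $n$ with $n/N\to1$ and
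\[
e_n\ge(1-o(1))\,\theta^2\beta^2N^{2\beta-2}-(1+o(1))\,\theta^{-1}N^{-\beta}.
\]
Hence $\limsup_nn^{2-2\beta}e_n$ is at least $\theta^2\beta^2$ if $\beta>2/3$, and at least $4\theta^2/9-1/\theta$ if $\beta=2/3$. Now let $\theta\to1/c$.

If $\beta=1$, take $\theta=\lambda=1/(c+28)$. Then $1-14\lambda\ge1/2$, and Proposition \ref{construction} gives $\limsup_ne_n\ge\lambda^2/2$.
\end{proof}

\subsection{Proximal mappings}\label{sec-prox}

\begin{prop}\label{construction2}
If $(N,\lambda)$ is admissible, there are $n\in[3N/4,N]$ and a maximum $\phi$ of three affine functions on $\R^2$ such that $T=\prox_\phi$ satisfies $0\notin\Fix(T)\ne\emptyset$ and
\[
\frac{\|x_n\|^2}{\|x^*\|^2}-1\ge\frac{\lambda^2}{250}-\frac3{s_N}.
\]
\end{prop}

\begin{proof}
Put $s:=s_N$, $h:=\lfloor s/4\rfloor$, $N_0:=N-h$ and $L:=s+1-\lambda h$. Then $h\ge0.15\,s$ and $0.975\,s\le L\le1.1\,s$. Let $\varepsilon:=\lambda/10$, $\delta:=\varepsilon/(1+\varepsilon)$ and
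\[
\phi_0(x):=-x'+\delta(x'-L-x'')_+.
\]
Let $(x_i)$ be the orbit of $\prox_{\phi_0}$ and $y_i:=\prox_{\phi_0}x_i$. Then
\[
y_i=x_i+(1,0)+\sigma_i\delta(-1,1)\qquad\text{with }\sigma_i\in[0,1],
\]
and $\sigma_i=0$ if $x_i'+1\le L$ and $x_i''=0$. By \eqref{adm} and induction, $\sigma_i=0$ and $\phi_0(y_i)\ge-L$ for $i\le N_0$. Therefore, for all $i\le N$,
\[
0\le y_i''\le\delta h,\qquad y_i'\ge s_i+1-\delta h.
\]
Let $\mu:=\max_{i\le N}(-L-\phi_0(y_i))$, attained at $n$. We have
\[
\mu\ge(1-\delta)(y_N'-L)\ge(1-\delta)(\lambda-\delta)h\ge0.13\,\lambda s,
\]
so $n>N_0$. Define $\phi:=\max\{\phi_0,-L-\mu\}$. For $i\le N$ we have $\phi\ge\phi_0$ with equality at $y_i$, and so $\prox_\phi x_i=y_i$. Thus the orbit of $T=\prox_\phi$ begins with $x_0,\ldots,x_N$. With $L_1:=L+(1+\varepsilon)\mu$,
\[
\Fix(T)=\{\phi_0\le-L-\mu\}=\{x:x'\ge L+\mu,\ x'+\varepsilon x''\ge L_1\}.
\]
This set contains $L_1(1,\varepsilon)/(1+\varepsilon^2)$, because $(1-\varepsilon)\mu\ge0.11\,\lambda s\ge\varepsilon L$. It also contains $y_n$, whence $x_n'\ge y_n'-1\ge L_1-\varepsilon^2h-1>0$. It follows that $0\notin\Fix(T)$ and
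\[
\frac{\|x_n\|^2}{\|x^*\|^2}\ge(1+\varepsilon^2)\left(1-\frac{2(1+\varepsilon^2h)}L\right)\ge1+0.4\,\varepsilon^2-\frac3s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{prox}]
Let $2/3\le\beta\le1$, and let $\theta$ be as in Lemma \ref{record}, with $\theta\le1/10$ if $\beta=1$. As before, there are arbitrarily large $N$ and indices $n\in[3N/4,N]$ with
\[
e_n\ge\frac{\theta^2\beta^2}{250}N^{2\beta-2}-\frac3\theta N^{-\beta}.
\]
This proves (i). Constant mappings are proximal mappings, so \eqref{rho-alpha} still holds. For (ii) we may therefore assume that $n^{2/3}\alpha_n\to0$. Then the inequality holds for $\beta=2/3$ and every $\theta>0$, and we take $\theta$ large.
\end{proof}

\subsection{Rates of optimality}

\begin{proof}[Proof of Theorem \ref{upper}]
By scaling, let $K=1$. The letter $C$ denotes constants that depend only on $\beta,c,J,\kappa,l$. Put $\eta_n:=(\beta/c)t^{\beta-1}$. Then $a_n\eta_n=\beta/t$, and $a_n\le C\eta_n^2$ because $\beta\ge2/3$.

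Let $0\le\nu\le1$. As $ta_n\to\infty$, we have $(1-a_n)(t-1)^{-\nu}\le(1-a_n/2)t^{-\nu}$ for large $n$. By induction, every real sequence with $Z_0\le C$ therefore satisfies
\begin{equation}\label{chung}
Z_n\le(1-a_n)Z_{n-1}+Ca_nt^{-\nu}\ \ (n\ge1)\quad\Longrightarrow\quad Z_n\le C't^{-\nu}.
\end{equation}
Since $0\le a_n-a_{n+l}\le l\beta a_n/t$, \eqref{D-rec} gives
\begin{equation}\label{D-power}
D_n\le(1-a_n)D_{n-1}+a_n\frac{l\beta}t\|g_{n+l}\|.
\end{equation}
Hence $D_n\le C/t$, by Lemma \ref{basic} with $p=x^*$ and \eqref{chung}.

We now refine this bound. Let $\bar r_n:=\max_{0\le j<l}r_{n+j}$ and
\[
Z_n:=tD_n-l\beta(G+\kappa\bar r_n).
\]
We have $\|g_{n+l}\|\le G+\kappa\bar r_n$ by \eqref{g-bound}, and $\bar r_{n-1}-\bar r_n\le D_{n-1}$. So \eqref{D-power} implies
\[
Z_n\le(1-a_n)\big(Z_{n-1}+(1+l\beta\kappa)D_{n-1}\big)\le(1-a_n)Z_{n-1}+C/t.
\]
By \eqref{chung} with $\nu=1-\beta$, we get $Z_n\le C\eta_n$, that is,
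\begin{equation}\label{D-sharp}
D_n\le la_n\eta_n(G+\kappa\bar r_n+C\eta_n).
\end{equation}

Suppose that $E_{n+1}>0$. By \eqref{one-step}, $r_i^2\le(1-a_i)r_{i-1}^2$ for $n<i\le n+l$. Thus $\bar r_n=r_n$ and $r_{n+l}\le(1-a_{n+1}/2)r_n$, so that
\[
\bar r_n\le2D_n/a_{n+1}\le C\eta_n.
\]
For the same indices $i$ we have $|a_i-a_n|\le Ca_n/t$, and $\|g_i\|^2\ge G^2-C\eta_n$ by \eqref{g-bound}. With \eqref{D-sharp} this gives
\begin{align*}
\left(\frac{D_n}{a_{n+1}+\cdots+a_{n+l}}\right)^2&\le G^2\eta_n^2+C\eta_n^3,\\
a_i(1-\kappa a_i)\|g_i\|^2&\ge G^2a_n-C\eta_n^3.
\end{align*}
By \eqref{min-gap}, $\frac2\gamma E_{n+1}\le G^2(\eta_n^2-a_n)+C\eta_n^3$. Replacing $n$ by $n+1$ on the right only changes $C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
(i) Apply Theorem \ref{upper} with $G=K=\|u-x^*\|$. It gives
\begin{equation}\label{e-upper}
e_n\le\Big(\frac{\beta^2}{c^2}t^{2\beta-2}-ct^{-\beta}+Ct^{3\beta-3}\Big)_+.
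\end{equation}
Together with Theorem \ref{lower}, this proves the claim on $e_n$. In the Halpern case $g_{n+1}=(x_{n+1}-u)/(1-\alpha_{n+1})$. So \eqref{rho-alpha} and \eqref{res} give
\[
\alpha_n\le\rho_n\le\frac Ct+\frac{\alpha_{n+1}\sqrt{1+e_{n+1}}}{1-\alpha_{n+1}},
\]
and $n^\beta\rho_n\to c$.

(ii) If the upper limit is at most $c$, where $c>0$, then $4/(9c^2)-c\le c$ by Theorem \ref{lower}. Hence $c^3\ge2/9$. By (i), the value $c=(2/9)^{1/3}$ is attained by $\alpha_n=c(n+1)^{-2/3}$. A uniform joint rate $o(k^{3/2})$ would make the upper limit zero.

(iii) If $e_n=0$ for large $n$ and $\limsup_nn^{2/3}\rho_n\le c$, then $\Lambda(2/3,c)=0$, so $c^3\ge4/9$. Conversely, let $c^3>4/9$ and $\beta=2/3$ in (i). Then \eqref{e-upper} shows that $e_n=0$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
The choice of $J$ ensures that $\alpha_n\le1/b$. Let $t:=n+J$. We have $D_0\le2K\le M/J$, and Lemma \ref{basic} gives
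\[
D_n\le(1-t^{-2/3})D_{n-1}+\tfrac23Mt^{-5/3}.
\]
Since $t\ge27$,
\[
\frac1t-\frac{1-t^{-2/3}}{t-1}=\frac{t^{1/3}-1}{t(t-1)}\ge\frac23t^{-5/3}.
\]
By induction, $D_n\le M/t$. The bound on the residual follows from \eqref{res} and \eqref{g-bound}. By \eqref{min-gap},
\[
E_n\le\frac\gamma2\Big(\frac{D_{n-1}}{a_n}\Big)^2\le\frac{\gamma M^2t^{4/3}}{2(t-1)^2}\le\gamma M^2t^{-2/3}.
\]
Both bounds are at most $2M^2t^{-2/3}$, and $2^{3/2}<3$. This gives the rate $\Phi$.
\end{proof}

\subsection{Harmonic parameters}

\begin{proof}[Proof of Theorem \ref{harmonic}(i)]
Translate so that $p=0$; this replaces $u$ by $u-Ap$. Put $w:=u/\gamma$ and $B:=A/\gamma-I$, so that $0\le B\le(\kappa-1)I$.

Assume first that $l=1$ and $x_Q=0$. In this part we index the iterates by $t=n+J\ge m:=Q+J$, and we note that $m+1\ge\kappa$. For $t>m$ let $y_t:=T_0x_{t-1}$, so that
\[
tx_t=(t-1)y_t-By_t+w.
\]
Put $d_t:=tx_t-(t-1)x_{t-1}$ and
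\[
\mathcal E_t:=\|d_t\|^2+\langle By_t,y_t\rangle+(t-1)\big(\|x_{t-1}\|^2-\|y_t\|^2\big).
\]
All three terms are nonnegative, and $\mathcal E_{m+1}=\|w\|^2$.

Let $z:=y_{t+1}-y_t$ and $Y:=ty_{t+1}-(t-1)y_t$. Apply the identity
\[
\|tx-(t-1)y\|^2=t\|x\|^2-(t-1)\|y\|^2+t(t-1)\|x-y\|^2
\]
to $d_t$ and to $Y$. Since $\|z\|\le\|x_t-x_{t-1}\|$, we get
\[
\|Y\|^2+t\big(\|x_t\|^2-\|y_{t+1}\|^2\big)\le\|d_t\|^2+(t-1)\big(\|x_{t-1}\|^2-\|y_t\|^2\big).
\]
Next, $d_{t+1}=Y-Bz$ and $2Y=(2t-1)z+y_{t+1}+y_t$. As $B$ is self-adjoint,
\[
\|d_{t+1}\|^2+\langle By_{t+1},y_{t+1}\rangle=\|Y\|^2+\langle By_t,y_t\rangle+\|Bz\|^2-(2t-1)\langle Bz,z\rangle.
\]
Here $\|Bz\|^2\le(\kappa-1)\langle Bz,z\rangle\le(2t-1)\langle Bz,z\rangle$. Thus $\mathcal E_{t+1}\le\mathcal E_t$. For $t\ge m$ we have $t(x_t-y_{t+1})=w-d_{t+1}-By_{t+1}$, and by Cauchy--Schwarz
\begin{align*}
t\|x_t-T_0x_t\|&\le\|w\|+\|d_{t+1}\|+\sqrt{(\kappa-1)\langle By_{t+1},y_{t+1}\rangle}\\
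&\le\|w\|+\sqrt{\kappa\mathcal E_{t+1}}\le(1+\sqrt\kappa)\|w\|.
\end{align*}

Now let $l$ be arbitrary, keep $x_Q=0$, and return to the index $n$. On $H^l$, with coordinates indexed modulo $l$, define the nonexpansive mapping $(\mathbf Tz)(i):=T_iz(i-1)$. Let $(\mathbf x_n)_{n\ge Q}$ be Xu's iteration for $\mathbf T$, $A\oplus\cdots\oplus A$ and $(u,\ldots,u)$, with $\mathbf x_Q=0$. By induction $\mathbf x_n(n)=x_n$. The first part therefore gives
\begin{align*}
\|x_n-\tilde T_nx_n\|&\le\sum_{i=n+1}^{n+l}\|\mathbf x_n(i)-T_i\mathbf x_n(i-1)\|\\
&\le\sqrt l\,\|\mathbf x_n-\mathbf T\mathbf x_n\|\le\frac{l(1+\sqrt\kappa)\|w\|}{n+J}.
\end{align*}
Finally, as in \cite{HeDong}, we compare an arbitrary iteration with the one that vanishes at the index $Q$. By \eqref{contr}, their distance at the index $n$ is at most $\|x_Q\|(Q+J)/(n+J)$. Since $I-\tilde T_n$ is $2$-Lipschitz, (i) follows.
\end{proof}

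\begin{proof}[Proof of Theorem \ref{harmonic}(ii)]
Let $A:=\operatorname{diag}(1,b,1)$, $u:=(1,0,0)$, $F:=\R(\sqrt b,1,0)$ and $p:=0$. Let $T_0:=2P_F-I$, where $P_F$ is the orthogonal projection onto $F$, and let $T_i:=I$ for $0<i<l$. The first $Q$ steps of \eqref{iter} are bijections, so we can choose $x_0$ with $x_Q=(0,0,1)$. For $n\ge Q$, the third coordinate of $x_n$ has absolute value $(b-1)/(n+1)$.

By Theorem \ref{xu}, $x_n\to x^*=(1/2,1/(2\sqrt b),0)$, so $g_n\to Ax^*-u$. The unit vector $v:=(1,-\sqrt b,0)/\sqrt{b+1}$ is orthogonal to $F$, and $\langle u-Ax^*,v\rangle=\sqrt{b+1}/2$. For $n\equiv-1\pmod l$ we have $x_{n+l}=T_0x_n-\sum_{i=n+1}^{n+l}a_ig_i$. Along these indices,
\[
n\langle x_{n+l}+x_n,v\rangle\to l\sqrt{b+1}/2.
\]
As $x_n-\tilde T_nx_n=2(I-P_F)x_n$, it follows that
\[
\limsup_nn\|x_n-\tilde T_nx_n\|\ge\sqrt{4(b-1)^2+l^2(b+1)/4}.
\]
On the other hand, $\Gamma\le2(b-1)+\sqrt8\cdot l\sqrt{b+1}/2$. By Cauchy--Schwarz this is at most three times the square root above.
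\end{proof}

\begin{proof}[Proof of Theorem \ref{harmonic}(iii)]
We code a noncomputable set by slow rotations, following the idea of \cite{AGT}. Let $f:\N\to\N$ be a computable injection with noncomputable range. Regard $\ell^2(\N;\mathbb C)$ as a real Hilbert space and let $u:=(4^{-j})_j$. Let $T$ multiply the coordinate $f(t)$ by $z_t:=\exp(\mathrm i\pi2^{-t-3})$ and fix the coordinates outside the range of $f$. The values $f(0),\ldots,f(t)$ determine each multiplier up to an error $2^{-t}$, so $T$ is computable.

We have $x_n=M_n(T)u$ with $M_n(z):=(1+z+\cdots+z^n)/(n+1)$. Hence
\[
2E_n=\sum_{t=0}^\infty16^{-f(t)}\big(|1-M_n(z_t)|^2-1\big).
\]
Let $k$ be in the range of $f$. Let $\tau$ be the largest index with $f(\tau)\le k$, and put $n:=2^{\tau+3}-1$. The terms with $t<\tau$ vanish, since $M_n(z_t)=0$. The terms with $t>\tau$ sum to at least $-16^{-k}/15$. The number $M_n(z_\tau)=2/((n+1)(1-z_\tau))$ has real part $1/(n+1)\le1/8$ and modulus at least $2/\pi$. Therefore
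\[
2E_n\ge16^{-k}\Big(\frac4{\pi^2}-\frac14-\frac1{15}\Big)>\frac{16^{-k}}{15}.
\]
For any rate of optimality $\Phi$ we get $\tau\le n<\Phi(30\cdot16^k)$. So $k$ is in the range of $f$ if and only if $k=f(t)$ for some $t<\Phi(30\cdot16^k)$. Thus $\Phi$ is not computable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGT} J. Avigad, P. Gerhardy, H. Towsner, Local stability of ergodic averages, \emph{Trans. Amer. Math. Soc.} 362 (2010), 261--288.

\bibitem{BauCom} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{DumLeu} N. Dumitru, L. Leu\c{s}tean, Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration, arXiv:2603.17105, 2026.

\bibitem{Fir} P. Firmino, Rate of metastability of an iterative algorithm for quadratic optimization, arXiv:2506.11342, 2025.

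\bibitem{HeDong} J. He, Q.-L. Dong, Convergence rate of the Halpern iterations with possibly distinct anchor and initial guess, arXiv:2606.05630, 2026.

\bibitem{Lie} F. Lieder, On the convergence rate of the Halpern-iteration, \emph{Optim. Lett.} 15 (2021), 405--418.

\bibitem{Lio} P.-L. Lions, Approximation de points fixes de contractions, \emph{C. R. Acad. Sci. Paris S\'er. A-B} 284 (1977), 1357--1359.

\bibitem{MerSab} R. Merchav, S. Sabach, Convex bi-level optimization problems with nonsmooth outer objective function, \emph{SIAM J. Optim.} 33 (2023), 3114--3142.

\bibitem{Neu} E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, \emph{Log. Methods Comput. Sci.} 11(4) (2015).

\bibitem{SabSht} S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, \emph{SIAM J. Optim.} 27 (2017), 640--660.

\bibitem{Xu03} H.-K. Xu, An iterative approach to quadratic optimization, \emph{J. Optim. Theory Appl.} 116 (2003), 659--678.

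\bibitem{ZCXZ} H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, \emph{Advances in Neural Information Processing Systems} 37, 2024.

\end{thebibliography}

\end{document}
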